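\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G_{d,k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\widehat f}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\TV}{TV}

\title{Near-optimal Learning of Gaussian Mixtures in Reverse\\ Kullback--Leibler Divergence via Coarse Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan showed that $n$ samples determine a mixture $f$ of $k$ arbitrary Gaussians in $\R^d$ up to total variation error $\widetilde O(\sqrt{kd^2/n})$. They asked how many samples are needed for the stronger guarantee $\KL{\hf}{f}\le\eps$.

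We prove that $\widetilde O((kd^2+k^3d)/\eps)$ samples suffice, with no assumption on the weights, means or covariances. For $d\ge\log k$ we prove a lower bound that matches up to logarithmic factors, so the cubic term is necessary. When $k\le\sqrt d$, total variation can therefore be replaced by reverse Kullback--Leibler divergence in their theorem at only a polylogarithmic cost in samples. Our estimator outputs a Gaussian mixture and retains their agnostic total variation guarantee for all $k$ and $d$. We also show that contamination at a known level $\eta$ adds $\widetilde O(k^2\eta)$ to the divergence, and that the factor $k^2$ is necessary.
\end{abstract}

\section{Introduction}

Gaussian mixtures are a standard model in density estimation, and a fitted mixture is often used to generate new data. An estimate $\hf$ that is close to the target $f$ in total variation may occasionally generate points that are arbitrarily unlikely under $f$. The reverse Kullback--Leibler divergence $\KL{\hf}{f}=\int\hf\log(\hf/f)$ charges for such points according to how unlikely they are. It also dominates the squared total variation and Hellinger distances.

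The main theorem of Ashtiani et al.~\cite{ABHLMP} says that $\widetilde O(kd^2/\eps^2)$ samples suffice to learn a mixture of $k$ Gaussians in $\R^d$ within total variation distance $\eps$. They show that no bound depending only on $k,d,\eps$ holds for the forward divergence $\KL{f}{\hf}$, and they leave the reverse divergence as an open problem~\cite[Section~7]{ABHLMP}. This paper extends their theorem to the reverse divergence and determines what the extension costs.

\subsection{The learning framework}

Let $\G$ be the class of mixtures of at most $k$ Gaussian densities on $\R^d$. The weights, means and positive definite covariance matrices are unrestricted. We identify a density with its distribution, and write $p(S)=\int_Sp$ and $\TV(p,q)=\frac12\|p-q\|_1$.

An estimator receives $n$ independent samples from a density $p$ and returns a density $\hf$. In the \emph{realizable} setting $p\in\G$. In the \emph{agnostic} setting $p$ is arbitrary. In the \emph{$\eta$-contaminated} setting $\TV(p,f)\le\eta$ for some $f\in\G$, the estimator knows $\eta$, and the loss is measured against $f$.

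The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of the logarithms of $k,d,n,1/\eps,1/\delta$, and nothing else.

\subsection{Coarse compression schemes}

The compression scheme of~\cite{ABHLMP} describes a Gaussian to high accuracy by a message of length $\widetilde O(d^2)$, consisting of sample points and bits. We use shorter and much less accurate descriptions. For $H$ at least logarithmic, $\widetilde O(d+d^2/H)$ sample points describe a Gaussian up to R\'enyi divergence $H$. This says essentially nothing in total variation. It is nevertheless enough to recognize where two mixtures differ by a factor $e^{CH}$.

We apply these descriptions at all scales $H$ simultaneously. The result is an estimate that puts mass only $\widetilde O((kd+kd^2/H)/n)$ on the region where it exceeds the target by a factor $e^{CH}$.

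\subsection{Main results}

The first result is the upper bound.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/3]$. There is an estimator that, from $n$ samples of any density $p$, outputs a mixture $\hf$ of at most $k$ Gaussians such that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\|\hf-p\|_1\le12\inf_{f\in\G}\|f-p\|_1+\widetilde O(\sqrt{kd^2/n})$.
\item[(b)] If $p\in\G$, $\eps\in(0,1)$ and
\[
n\ \ge\ C\,\frac{kd^2+k^3d}{\eps}\,\log^5\frac n\delta,
\]
then $\KL{\hf}{p}\le\eps$.
\end{enumerate}
\end{theorem}

Part (a) is the guarantee of~\cite[Theorem~1.5]{ABHLMP}, and we inherit it from that theorem. Part (b) is new. For $k\le\sqrt d$ it gives $\KL{\hf}{p}\le\eps^2/2$ from $\widetilde O(kd^2/\eps^2)$ samples, and Pinsker's inequality then gives $\|\hf-p\|_1\le\eps$.

The second result shows that the additional term for larger $k$ cannot be avoided.

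\begin{theorem}\label{thm:lower}
Let $\eps$ be smaller than an absolute constant. Suppose an estimator achieves $\KL{\hf}{f}\le\eps$ with probability at least $2/3$ for every $f\in\G$. It may be randomized and may output any density. Then it uses
\[
\widetilde\Omega\Big(\frac{kd^2+k^{3-400/d}\,d}{\eps}\Big)
\]
samples. In particular, for $d\ge\log k$ the sample complexity is $\widetilde\Theta((kd^2+k^3d)/\eps)$.
\end{theorem}

In very low dimension a gap remains between the two theorems; see Section~\ref{sec:open}. The third result gives the cost of contamination, in every dimension.

\begin{theorem}\label{thm:robust}
Consider the $\eta$-contaminated setting.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1/3]$, $L=\log(n/\delta)$ and
\begin{equation}\label{eq:E}
\mathcal E=k^2L^3\eta+\frac{kd^2L^4+k^3dL^5}{n}.
\end{equation}
If $\mathcal E\le c$, there is an estimator with values in $\G$ for which $\KL{\hf}{f}\le C\mathcal E$ with probability at least $1-\delta$.
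\item[(b)] Let $0<\eta\le1/400$ and $k\ge1800\log^2(k/\eta)$. For every $n$ and every estimator, there are $f\in\G$ and $p$ with $\TV(p,f)\le\eta$ such that, with probability at least $0.9$,
\[
\KL{\hf}{f}\ge c\min\{1,\ k^2\eta/\log^3(k/\eta)\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Our techniques.}
The difficulty comes from \emph{holes}: regions where the target is extremely small although the data do not reveal this. A hole costs its mass under $\hf$ times its depth $\log(\hf/f)$. Coarse compression bounds the mass of the holes of depth $H$. A geometric argument then shows that, after the lightest components of the estimate are deleted, depths beyond $\widetilde O(k^2+d)$ are negligible. Together these give $\widetilde O((kd^2+k^3d)/n)$.

The lower bound attains the two factors $k^2$ and $kd/n$ in one example. We use Gaussians of geometrically decreasing widths to cut a slab of depth about $k^2$ out of a standard Gaussian. We then fill the slab with nearly singular Gaussians. These occupy almost no volume, yet they generate about $kd$ sample points that look ordinary, so the estimator cannot find the slab.

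\paragraph{Computational efficiency.}
The results concern sample size only. The estimator searches over subsets of the sample and over mixtures. We have not optimized the logarithmic factors.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:just} compares the loss with its natural alternatives. Section~\ref{sec:compress} develops coarse compression. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\subsection{Related work}

In total variation, Ashtiani, Ben-David and Mehrabian~\cite{ABM} obtained the bound $\widetilde O(kd^2/\eps^4)$, and Ashtiani et al.~\cite{ABHLMP} obtained $\widetilde\Theta(kd^2/\eps^2)$. Describing an unbounded Gaussian by some of its own sample points is the central idea of~\cite{ABHLMP}. Comparing a model with the data on a family of test sets goes back to Yatracos~\cite{Yat}.

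General estimators for the Hellinger distance include the $\rho$-estimators of Baraud, Birg\'e and Sart~\cite{BBS} and the minimum-distance estimators of Compton and Li~\cite{CL}. The latter use level sets of likelihood ratios and the reverse data processing inequalities of~\cite{BNOP,PJL}. Our Lemma~\ref{lem:hell} follows that approach, and we do not claim it as new.

A Hellinger bound gives a Kullback--Leibler bound once the tail of the likelihood ratio is controlled~\cite{WS}. For Gaussian mixtures, Kullback--Leibler guarantees have relied on restrictions on the model. Examples are bounded parameters for axis-aligned mixtures~\cite{FSO}, and a common covariance with a light-tailed mixing distribution~\cite{JPW}. We know of no earlier bound in reverse divergence for unrestricted mixtures with $k\ge2$.

Compton and Li~\cite[Section~1.3]{CL} explain informally that mixtures of two log-concave densities cannot be learned in reverse divergence, because their support can have an undetectable gap. Our holes are a quantitative Gaussian version of such a gap. To conceal them we use the moment-matching ``parallel pancakes'' of Diakonikolas, Kane and Stewart~\cite{DKS}, together with their Hermite computation of correlations.

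\begin{table}[ht]\centering
\caption{Sample complexity of $\G$ in the realizable setting.}
\begin{tabular}{lll}
\toprule
Guarantee & Number of samples & Reference\\
\midrule
$\TV(\hf,f)^2\le\eps$ & $\widetilde\Theta(kd^2/\eps)$ & \cite{ABHLMP}\\
$\KL{f}{\hf}\le\eps$ & infinite for $k\ge2$ & \cite{ABHLMP}\\
$\KL{\hf}{f}\le\eps$ & $\widetilde O((kd^2+k^3d)/\eps)$ & Theorem~\ref{thm:main}\\
$\KL{\hf}{f}\le\eps$, with $d\ge\log k$ & $\widetilde\Omega((kd^2+k^3d)/\eps)$ & Theorem~\ref{thm:lower}\\
$D_\alpha(\hf\,\|\,f)\le10^{-5}$, with $\alpha>1$ & $\exp(\Omega_\alpha(\sqrt k))$ & Proposition~\ref{prop:renyi}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $P_n$ for the empirical distribution, $\gamma=\N(0,I_d)$, and $\|\cdot\|_s$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The Hellinger distance is $h(a,b)=\|\sqrt a-\sqrt b\|_2$. It satisfies $h^2(a,b)\le\|a-b\|_1\le2h(a,b)$. As in~\cite{ABHLMP}, we leave aside the measurability of suprema and selections.

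\subsection{Concentration inequalities}

The first lemma follows from the relative deviation bounds of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL}, since $\sqrt x-\sqrt y\le(x-y)/\sqrt x$ for $x>y\ge0$.

\begin{lemma}\label{lem:vc}
Suppose a family $\mathcal S$ of sets picks out at most $\Pi$ subsets of any $2n$ points. For $n$ independent samples from $p$,
\[
\Pr\Big[\sup_{S\in\mathcal S}\big|\sqrt{P_n(S)}-\sqrt{p(S)}\big|>t\Big]\le8\Pi e^{-nt^2/4}.
\]
\end{lemma}

For halfspaces in $\R^d$ one can take $\Pi=(2n+1)^{d+1}$.

\begin{lemma}[{\cite[Remark~5.40]{Ver}}]\label{lem:cov}
Let $Y_1,\dots,Y_m\in\R^D$ be i.i.d., and suppose their projections on unit vectors have sub-Gaussian norm bounded by an absolute constant. If $t\ge1$ and $m\ge D+t$, then with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1m\sum_jY_jY_j\tp-\E Y_1Y_1\tp\Big\|_s\le C\sqrt{(D+t)/m}.
\]
\end{lemma}

\subsection{Divergences between Gaussians}

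For any two Gaussians $a,b$ there are affine coordinates in which $b=\gamma$ and $a=\N(\mu,\operatorname{diag}(s_1^2,\dots,s_d^2))$. In these coordinates, direct integration gives
\begin{align}
2\KL{b}{a}&=\sum_l\big(\mu_l^2s_l^{-2}+s_l^{-2}-1+\log s_l^2\big),\label{eq:kl}\\
-\log\int\sqrt{ab}&=\sum_l\Big(\frac{\mu_l^2}{4(1+s_l^2)}+\frac12\log\frac{1+s_l^2}{2s_l}\Big),\label{eq:bh}\\
\log\int\frac{a^2}{b}&=\sum_l\Big(\frac{\mu_l^2}{2-s_l^2}-\frac12\log\big(1-(1-s_l^2)^2\big)\Big).\label{eq:chi}
\end{align}
Formula \eqref{eq:chi} holds when all $s_l^2<2$. Otherwise the integral is infinite.

\begin{lemma}\label{lem:tail}
Let $a,b$ be Gaussians with $\KL{b}{a}\le K$, where $K\ge1$. Then $b\{\log(b/a)>CKt\}\le e^{-t}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Use the coordinates above, and put $z_l=s_l^{-2}$ and $q=\log(b/a)$. Under $b$,
\[
q-\E q=\sum_l\big(u_l(x_l^2-1)+v_lx_l\big),\qquad u_l=(z_l-1)/2,\quad v_l=-\mu_lz_l .
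\]
By \eqref{eq:kl}, every $z_l$ is at most $CK$. Since $(z-1)^2\le2\max\{1,z\}(z-1-\log z)$, another use of \eqref{eq:kl} gives $\sum_l(u_l^2+v_l^2)\le CK^2$. For a standard normal $x$ and $|\lambda u|\le1/4$,
\[
\E e^{\lambda u(x^2-1)+\lambda vx}=\frac{e^{-\lambda u}}{\sqrt{1-2\lambda u}}\exp\Big(\frac{\lambda^2v^2}{2(1-2\lambda u)}\Big)\le e^{2\lambda^2(u^2+v^2)}.
\]
As $\E q\le K$, we get $\E e^{cq/K}\le e$. Markov's inequality finishes the proof.
\end{proof}

\section{Justification for the loss}\label{sec:just}

A bound in total variation or Hellinger distance gives no bound on the reverse divergence. For example, take $f=\N(0,1)$ and $\hf=(1-\eps)\N(0,1)+\eps\N(t,1)$, and let $t\to\infty$.

One might ask for a still stronger loss. The forward divergence and the $L^p$ distances with $p>1$ are ruled out by~\cite[Section~3]{ABHLMP}. Other natural candidates are the R\'enyi divergences
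\[
D_\alpha(\hf\,\|\,f)=\frac1{\alpha-1}\log\int\hf^{\,\alpha}f^{1-\alpha}.
\]
These are nondecreasing in $\alpha$. Order $1/2$ corresponds to the Hellinger distance, and order $1$ is our loss. Beyond order $1$, polynomially many samples no longer suffice.

\begin{proposition}\label{prop:renyi}
For each $\alpha>1$ there is $c_\alpha>0$ with the following property. In any dimension, an estimator achieving $D_\alpha(\hf\,\|\,f)\le10^{-5}$ with probability at least $2/3$ for all $f\in\G$ needs $n\ge e^{c_\alpha\sqrt k}/(400k)$ samples.
\end{proposition}

The proof is in Section~\ref{sec:contam}.

\section{Coarse compression schemes}\label{sec:compress}

In this section and the next, $L=\log(n/\delta)$, and the quantity $\mathcal E$ in \eqref{eq:E} is at most a sufficiently small absolute constant. In particular $n$ is large and $kd^2\le cn\le e^L$. The constants $c_0,C_0,C_1,C_2$ are chosen in this order, and the bound on $\mathcal E$ is chosen last.

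\subsection{Compressing a single Gaussian}

\begin{definition}
Two densities $a,b$ are \emph{$H$-equivalent} if $\int a^2/b\le e^H$ and $\int b^2/a\le e^H$. An \emph{$m$-fit} is the Gaussian whose mean and covariance are the empirical mean and covariance of some $m$ of the sample points.
\end{definition}

For $m>d$, all $m$-fits are almost surely nondegenerate. If $a,b$ are $H$-equivalent, then the inequalities of Cauchy--Schwarz and Markov give
\begin{equation}\label{eq:equiv}
a(S)\le\sqrt{e^Hb(S)}\quad\text{for every set }S,\qquad a\{a>e^tb\}\le e^{H-t}.
\end{equation}

\begin{lemma}\label{lem:fit}
There are absolute constants $c_0\in(0,1/2)$ and $C_0\ge12$ with the following property. Let $H\ge L$ and
\[
m_H=\lceil C_0(d+L)(1+d/H)\rceil .
\]
Let $a$ be a Gaussian, and let $a'$ be a density with $a'\le a/(1-c_0)$. With probability at least $1-2e^{-3L}$, the fit to $m_H$ independent samples from $a'$ is $H$-equivalent to $a$.
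\end{lemma}

\begin{proof}
By affine invariance assume $a=\gamma$, and let $X\sim a'$. We have $\int(a'/a-1)^2a\le2c_0$. Bessel's inequality for the Hermite polynomials of degrees one and two gives
\[
\|\E X\|_2^2+\tfrac12\|\E XX\tp-I\|_F^2\le2c_0 .
\]
Since $a'\le2a$, Lemma~\ref{lem:cov} applies to the vector $(1,X)$ with $t=3L$. With the stated probability, the empirical first and second moments are therefore within $C\xi$ of their expectations, in Euclidean and spectral norm respectively. Here
\[
\xi^2=(d+L)/m_H\le\min\{1,H/d\}/C_0.
\]
For small $c_0$ and large $C_0$, the fit $\N(\widehat\mu,\widehat\Sigma)$ thus satisfies
\[
\|\widehat\Sigma-I\|_s\le\tfrac14,\qquad
\|\widehat\mu\|_2^2+\|\widehat\Sigma-I\|_F^2\le C(c_0+d\xi^2)\le C(c_0+1/C_0)H .
\]
Under the first inequality, \eqref{eq:chi} bounds the logarithms of both integrals in the definition of equivalence by $C(\|\widehat\mu\|_2^2+\|\widehat\Sigma-I\|_F^2)$. This is at most $H$ for suitable $c_0,C_0$.
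\end{proof}

\subsection{Plausible mixtures}

Put
\[
\beta=\eta+\frac{kdL^2}{n},\qquad\beta_H=\beta+\frac{kd^2L^2}{nH},\qquad r=\min\{d,\lceil\log_2(2k)\rceil\}.
\]
The \emph{scales} are $H=L,2L,4L,\dots,H_*$, where $H_*$ is the first term of this sequence with $\beta_H\le2\beta$. Every $H\ge d$ has this property, so there are at most $CL$ scales. The definitions give
\begin{equation}\label{eq:scales}
H\beta_H\le\frac{2kd^2L^2}{n}\ \text{ for }H<H_*,\qquad
\beta H_*\le\beta L+\frac{2kd^2L^2}{n},\qquad km_HL\le Cn\beta_H .
\end{equation}
Also, $k\beta$ and all the $\beta_H$ are at most $C\mathcal E$, so they are small.

We use two kinds of test sets.

\paragraph{Coarse tests.} At each scale $H$, take all sets
\begin{equation}\label{eq:test}
\bigcap_{i=1}^k\Big(T_i^c\cup\big\{\max_{j\le k}b_j>e^{4H}a_i\big\}\Big),
\end{equation}
where the $a_i$ and $b_j$ are $m_H$-fits and each $T_i$ is an intersection of at most $2r$ halfspaces. We allow $T_i=\R^d$. We also allow repetitions, so lists shorter than $k$ are included.

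\paragraph{Fine tests.} These are used only at the scale $H=L$. Let $a$ be an $m_L$-fit, and use coordinates in which $a=\gamma$. By \eqref{eq:chi}, a Gaussian that is $L$-equivalent to $a$ has covariance between $I/2$ and $2I$, and mean of norm at most $\sqrt{2L}$. Round its parameters to multiples of $n^{-3}$. By \eqref{eq:kl} and Pinsker's inequality, this moves it by at most $1/n$ in total variation. The rounded Gaussians form a net of size at most $e^{Cd^2L}$ that depends only on $a$.

A \emph{candidate} is a mixture of $k$ Gaussians, each taken from the net of some $m_L$-fit, with weights that are multiples of $1/n$. The fine tests are the sets $\{a>(1+u)^2b\}$, where $a,b$ are candidates and $u\in[1/n,1]$ is a power of two.

\begin{definition}
A mixture $g=\sum_jv_jg_j\in\G$ is \emph{plausible} if the following hold at every scale $H$.
\begin{enumerate}
\item[(P1)] Every test set $S$ at scale $H$ satisfies $\big(\sqrt{g(S)}-\sqrt{P_n(S)}\big)^2\le C_1\beta_H$.
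\item[(P2)] The components $g_j$ that are not $H$-equivalent to any $m_H$-fit have total weight at most $C_1\beta_H$.
\end{enumerate}
\end{definition}

Plausibility is determined by the sample and the known parameters.

\begin{lemma}\label{lem:true}
Let $C_1$ be a sufficiently large absolute constant. If $f\in\G$ and $\TV(p,f)\le\eta$, then $f$ is plausible with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Write $f=\sum_iw_if_i$ and fix a scale $H$.

For (P1), fix the indices of the sample points that define the $2k$ fits in a test. There are at most $n^{2km_H}$ choices. Condition on these points. At least $n/2$ other points remain, and they are independent with law $p$. Let $P'$ be their empirical distribution.

As the $T_i$ vary, the sets \eqref{eq:test} pick out at most $(2n+1)^{2rk(d+1)}\le e^{CkdL^2}$ subsets of any $2n$ points. When $H=L$, the chosen fits also give at most $e^{Ckd^2L}$ fine tests. By \eqref{eq:scales}, all these counts, including the number of choices of indices, are at most $e^{Cn\beta_H}$. Lemma~\ref{lem:vc} and a union bound show that, with probability at least $1-e^{-3L}$,
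\[
\big(\sqrt{P'(S)}-\sqrt{p(S)}\big)^2\le C\beta_H
\]
for every choice of indices and every associated test $S$. Moreover $|P'(S)-P_n(S)|\le2km_H/n$ and $|p(S)-f(S)|\le\eta$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, (P1) follows.

For (P2), put $\chi=\min\{1,p/f\}$ and $\alpha_i=1-\int f_i\chi$. Then
\[
p\ge\sum_iw_if_i\chi,\qquad\sum_iw_i\alpha_i=\TV(p,f)\le\eta.
\]
We can therefore generate each sample point together with a label. The label is $i$ with probability $w_i(1-\alpha_i)$, in which case the point has density $f_i\chi/(1-\alpha_i)$. One further label accounts for the rest of $p$.

The components with $\alpha_i>c_0$ or $w_i<4m_H/n$ have total weight at most $\eta/c_0+4km_H/n\le C\beta_H$. By the Chernoff bound, any other component receives at least $m_H$ points, except with probability $e^{-m_H/4}\le e^{-3L}$. Conditionally on the labels, Lemma~\ref{lem:fit} applies to the first $m_H$ of these points. This gives (P2).

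The total failure probability, over all components and scales, is at most $CkLe^{-3L}\le\delta$.
\end{proof}

\subsection{Comparing two plausible mixtures}

The rest of the analysis is deterministic. The next lemma is the main use of coarse compression.

\begin{lemma}\label{lem:compare}
There is an absolute constant $C_2\ge1$ with the following property. Let $f=\sum_iw_if_i$ and $g=\sum_jv_jg_j$ be plausible, and let $H$ be a scale. For each $i$, let $T_i$ be an intersection of at most $2r$ halfspaces with $f_i(T_i^c)\le1/n$. Then, outside a set of $g$-measure at most $C_2\beta_H$, every point $x$ has an index $i$ with
\[
w_i\ge1/n,\qquad x\in T_i,\qquad g(x)\le e^{16H}f_i(x).
\]
In particular, $g\{g>e^{17H}f\}\le C_2\beta_H$.
\end{lemma}

\begin{proof}
Let $I$ be the set of indices $i$ for which $w_i\ge1/n$ and $f_i$ is $H$-equivalent to some $m_H$-fit $a_i$. Let $J$ be the set of indices $j$ for which $g_j$ is $H$-equivalent to some $m_H$-fit $b_j$. By (P2), the weights outside $I$ and outside $J$ each total at most $C\beta_H$. In particular, both sets are nonempty.

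Put $b=\max_{j\in J}b_j$, so that $\int b\le k\le e^H$. We remove three exceptional sets.

First, let $S=\bigcap_{i\in I}(T_i^c\cup\{b>e^{4H}a_i\})$, which is a coarse test. For $i\in I$ we have $a_i\{b>e^{4H}a_i\}\le e^{-3H}$. By \eqref{eq:equiv}, $f_i(S)\le1/n+e^{-H}\le2/n$. Hence $f(S)\le C\beta_H$. Applying (P1) to both $f$ and $g$ gives $g(S)\le C\beta_H$.

Second, let $U=\{g>2e^{2H}b\}$, and put $g_J=\sum_{j\in J}v_jg_j$. On the set $\{g\ge2g_J\}$ we have $g\le2(g-g_J)$, so this set has $g$-measure at most $C\beta_H$. On the rest of $U$ we have $g<2g_J$ and $g_J>e^{2H}b$. That part has $g$-measure at most
\[
2e^{-2H}\int\frac{g_J^2}{b}\le2e^{-2H}\sum_{j\in J}v_j\int\frac{g_j^2}{b_j}\le2e^{-H}\le\frac2n .
\]

Third, for $i\in I$ let $V_i=\{g\le2e^{6H}a_i\}\cap\{a_i>e^{9H}f_i\}$. By \eqref{eq:equiv}, $g(V_i)\le2e^{6H}e^{-8H}$. The union of the $V_i$ therefore has $g$-measure at most $2/n$.

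Let $x$ lie outside all these sets. Since $x\notin S$, there is $i\in I$ with $x\in T_i$ and $b(x)\le e^{4H}a_i(x)$. Since $x\notin U\cup V_i$,
\[
g(x)\le2e^{2H}b(x)\le2e^{6H}a_i(x)\le2e^{15H}f_i(x)\le e^{16H}f_i(x).
\]
For the last assertion, take $T_i=\R^d$ and use $f_i\le nf\le e^Hf$.
\end{proof}

The fine tests control moderate likelihood ratios.

\begin{lemma}\label{lem:hell}
If $f$ and $g$ are plausible, then $h^2(f,g)\le CL\beta_L$.
\end{lemma}

\begin{proof}
Discard the exceptional components in (P2), renormalize, and round the remaining components and weights. This gives candidates $a,b$ with $\TV(a,f)\le C\beta_L$ and $\TV(b,g)\le C\beta_L$.

Let $S_u=\{a>(1+u)^2b\}$ be a fine test. By (P1), $(\sqrt{a(S_u)}-\sqrt{b(S_u)})^2\le C\beta_L$. Since $b(S_u)\le a(S_u)/(1+u)^2$, this implies $u^2a(S_u)\le C\beta_L$. At a point where $z=\sqrt{a/b}-1$ is positive,
\[
(\sqrt a-\sqrt b)^2\le a\min\{1,z^2\}\le4a\Big(n^{-2}+\sum_uu^2\mathbf 1_{S_u}\Big).
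\]
There are at most $CL$ values of $u$, so the integral over $\{a>b\}$ is at most $CL\beta_L$. The set $\{b>a\}$ is handled symmetrically. The triangle inequality for $h$ completes the proof.
\end{proof}

\section{Upper bounds: learning in reverse divergence}\label{sec:upper}

The estimator has two steps.
\begin{enumerate}
\item Choose any plausible mixture $g=\sum_jv_jg_j$. If there is none, output $\gamma$.
\item Delete the components with $v_j<4C_2\beta$, renormalize, and output the resulting mixture $\hf$.
\end{enumerate}
The deleted weight is at most $4C_2k\beta\le1/2$. Hence
\begin{equation}\label{eq:trim}
\hf\le2g,\qquad\TV(\hf,g)\le Ck\beta .
\end{equation}

\subsection{Bounding the depth of a hole}

We show that each surviving component has bounded divergence from some component of the target.

Given Gaussians $a,b$, choose coordinates in which $b=\gamma$ and $a=\N(\mu,\operatorname{diag}(s_l^2))$, with $s_1\le\dots\le s_d$. Define
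\[
T(a,b)=\{x:\ |x_l-\mu_l|\le3\sqrt L\,s_l\ \text{ for }l=1,\dots,r\}.
\]
This is an intersection of $2r$ halfspaces, and $a(T(a,b)^c)\le2re^{-9L/2}\le1/n$. It records the directions in which $a$ is thinnest relative to $b$. Treating these directions separately lets $k^2$ and $t$ enter the next bound as a sum instead of a product.

\begin{lemma}\label{lem:depth}
Let $t\ge L$, and suppose that $b\big(T(a,b)\cap\{b\le e^ta\}\big)\ge1/(2k)$. Then $\KL{b}{a}\le C(k^2L^2+Lt)$.
\end{lemma}

\begin{proof}
Put $y_l=\max\{1,(3\sqrt Ls_l)^{-1}\}$, a nonincreasing sequence. The $l$th slab in $T(a,b)$ has $b$-measure at most $1/y_l$. The coordinates are independent under $b$, so
\[
\prod_{l\le r}y_l\le2k.
\]
Call $l$ \emph{thin} if $y_l>2$. If $r<d$, then $y_r\le(2k)^{1/r}\le2$. Thus every thin index is at most $r$. A sum of numbers exceeding $2$ is at most their product, so $\sum_{l\text{ thin}}y_l^2\le4k^2$.

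A thin slab has half-width less than $1$ and $b$-measure at least $1/(2k)$. Its center therefore satisfies $|\mu_l|\le1+\sqrt{2\log(2k)}\le C\sqrt L$. So the thin indices contribute to \eqref{eq:kl} at most
\[
\sum_{l\text{ thin}}(1+\mu_l^2)\,9Ly_l^2\le Ck^2L^2 .
\]

Every other index has $s_l^{-2}\le36L$. For any $s$ with $s^{-2}\le36L$,
\[
s^{-2}\le\frac{37L}{1+s^2},\qquad s^{-2}-1+\log s^2\le CL\log\frac{1+s^2}{2s}.
\]
To check the second inequality, write $s=e^u$, so that the last logarithm is $\log\cosh u\ge c\min\{u^2,|u|\}$. The left side is at most $C\min\{u^2,|u|\}$ for $u\ge-1$, and at most $36L$ for $u<-1$.

Each remaining term of \eqref{eq:kl} is thus at most $CL$ times the corresponding term of \eqref{eq:bh}. All terms of \eqref{eq:bh} are nonnegative. Their sum is at most $Ct$, because the hypothesis gives $\int\sqrt{ab}\ge e^{-t/2}/(2k)$.
\end{proof}

\begin{lemma}\label{lem:deep}
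Suppose $f\in\G$ is plausible. Put $\ell=\log(\hf/f)$ and $K=k^2L^2+LH_*$. Then $\hf\{\ell>CKt\}\le2e^{-t}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Fix a surviving component $g_j$. Its weight satisfies $v_j\ge2C_2\beta_{H_*}$ and $v_j\ge1/n$. Apply Lemma~\ref{lem:compare} at scale $H_*$ with $T_i=T(f_i,g_j)$. The exceptional set has $g_j$-measure at most $1/2$. Hence some $i$ with $w_i\ge1/n$ satisfies
\[
g_j\big(T_i\cap\{g\le e^{16H_*}f_i\}\big)\ge\frac1{2k}.
\]
Since $g_j\le ng\le e^{H_*}g$, Lemma~\ref{lem:depth} with $t=17H_*$ gives $\KL{g_j}{f_i}\le CK$. By \eqref{eq:trim} and $f\ge f_i/n$,
\[
\ell\le\log(2n)+\log(g/g_j)+\log(g_j/f_i).
\]
The first term is at most $2K$. Under $g_j$, the second exceeds $t$ with probability at most $e^{-t}$, by Markov's inequality. Lemma~\ref{lem:tail} bounds the third. Thus $g_j\{\ell>CKt\}\le2e^{-t}$. Averaging over the surviving components proves the lemma.
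\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(a)]
By Lemma~\ref{lem:true}, we may assume that $f$ is plausible. Write
\[
\KL{\hf}{f}=\int(\hf\ell-\hf+f).
\]
We have $z\log z-z+1\le CL(\sqrt z-1)^2$ for $0<z\le e^{18L}$. Use this where $\ell\le18L$, and use $f\le\hf$ elsewhere. We obtain
\begin{equation}\label{eq:split}
\KL{\hf}{f}\le CL\,h^2(\hf,f)+\sum_{H<H_*}\int_{18H<\ell\le36H}\hf\ell+\int_{\ell>18H_*}\hf\ell,
\end{equation}
where the sum is over scales.

By Lemma~\ref{lem:hell} and \eqref{eq:trim}, the first term is at most $C(L^2\beta_L+kL\beta)$.

By Lemma~\ref{lem:compare} and \eqref{eq:trim}, at every scale
\[
\hf\{\ell>18H\}\le2g\{g>e^{17H}f\}\le2C_2\beta_H.
\]
By \eqref{eq:scales}, each summand in \eqref{eq:split} is then at most $CH\beta_H\le Ckd^2L^2/n$. The sum is at most $Ckd^2L^3/n$.

For the last term, let $D=CKL$, with the constant of Lemma~\ref{lem:deep}. That lemma gives $\int\hf(\ell-D)_+\le CKe^{-L}\le CK\beta$. Therefore
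\[
\int_{\ell>18H_*}\hf\ell\le D\,\hf\{\ell>18H_*\}+CK\beta\le CKL\beta\le C\Big(k^2L^3\beta+\frac{kd^2L^4}{n}\Big),
\]
using \eqref{eq:scales} in the last step. The expression in parentheses equals $\mathcal E$. The first two terms of \eqref{eq:split} are also at most $C\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $\mathcal E\le c$, let $\hf_1$ be the estimator above with $\eta=0$ and failure probability $\delta/2$. Suppose $p\in\G$ is plausible. Then Lemma~\ref{lem:hell} and \eqref{eq:trim} give
\[
\|\hf_1-p\|_1\le C\sqrt{L\beta_L}+Ck\beta\le C\sqrt{kd^2L^3/n},
\]
where we used $n\ge k^3L^4$.

The estimator of~\cite[Theorem~1.5]{ABHLMP} outputs a Gaussian mixture $\hf_2$ that, with probability at least $1-\delta/2$, satisfies
\[
\|\hf_2-p\|_1\le12\inf_{f\in\G}\|f-p\|_1+\rho,\qquad\rho=\widetilde O(\sqrt{kd^2/n}).
\]
Enlarge $\rho$, if necessary, so that it also exceeds the preceding bound for $\hf_1$.

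Output $\hf_1$ if it is defined and $\|\hf_1-\hf_2\|_1\le2\rho$. Otherwise output $\hf_2$. Part (a) follows from the triangle inequality. Under the hypotheses of (b), $\hf_1$ is defined, and with probability at least $1-\delta$ both estimators succeed. Both are then within $\rho$ of $p$, so the output is $\hf_1$. Theorem~\ref{thm:robust}(a) gives $\KL{\hf_1}{p}\le\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that a hole at an unknown location is costly. We then construct holes from Gaussians, and finally conceal them.

\subsection{Mixtures with a hole}

Fix a width $\omega\in(0,1)$ and a number $M>0$ with
\begin{equation}\label{eq:M}
M^2\ge16\log(110/\omega).
\end{equation}
Let $\Theta$ be the set of centers of $\lfloor1/\omega\rfloor$ disjoint open intervals of length $\omega$ in $[0,1]$. For $\theta\in\Theta$, put $W_\theta=\{x\in\R^d:|x_1-\theta|<\omega/2\}$. Note that $\gamma(W_\theta)\ge\omega/5$.

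We say that a density $F$ has a \emph{hole $W$ at $\theta$} if
\[
\TV(F,\gamma)\le\tfrac1{400},\qquad W\subseteq W_\theta,\qquad\gamma(W)\ge\tfrac34\gamma(W_\theta),\qquad F(W)\le2e^{-M^2/8}.
\]

\begin{lemma}\label{lem:blind}
Let $g$ be any density. For at least nine tenths of the $\theta\in\Theta$, every density $F$ with a hole $W$ at $\theta$ satisfies
\[
\TV(g,F)\ge1/400\quad\text{or}\quad g(W)\ge\omega/20.
\]
In either case, $\KL{g}{F}\ge\min\{1/80000,\ \omega M^2/320\}$.
\end{lemma}

\begin{proof}
Call $\theta$ \emph{avoided} if $\int_{W_\theta}(\gamma-g)_+\ge\gamma(W_\theta)/2$. Suppose more than a tenth of $\Theta$ is avoided. Since $|\Theta|\ge1/(2\omega)$, we get $\TV(g,\gamma)\ge1/200$. The first alternative then holds for every $\theta$.

Otherwise, at least nine tenths of $\Theta$ is not avoided. For such $\theta$,
\[
g(W)\ge\gamma(W)-\gamma(W_\theta)/2\ge\omega/20.
\]

Under the first alternative, apply Pinsker's inequality. Under the second, restrict the integral of the nonnegative function $g\log(g/F)-g+F$ to $W$. The log-sum inequality and \eqref{eq:M} give
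\[
\KL{g}{F}\ge g(W)\Big(\log\frac{g(W)}{F(W)}-1\Big)\ge\frac\omega{20}\Big(\frac{M^2}8-\log\frac{110}\omega\Big)\ge\frac{\omega M^2}{320}.\qedhere
\]
\end{proof}

The next lemma approximates $\gamma$ by a mixture in which only a few light components reach $W_\theta$.

\begin{lemma}\label{lem:subdivide}
Let $A\ge1$ be an integer, $\sigma=2^{-A}$, $M\ge B\ge2$ and $\omega=M\sigma$. Suppose $\zeta:=3Ae^{-B^2}\le\sigma$. For each $\theta$ there is a mixture $\psi_\theta$ of at most $12AMB$ Gaussians with $\TV(\psi_\theta,\gamma)\le\zeta$. Its components are of two types.
\begin{enumerate}
\item[(i)] Each \emph{outer} component gives $W_\theta$ probability at most $e^{-M^2/8}$.
\item[(ii)] There are at most $3MB$ \emph{inner} components. Each has weight at most $4\sigma$, and their total weight is at most $4\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in one dimension and take the product with $\N(0,I_{d-1})$ at the end. Let $\varphi_s$ be the density of $\N(0,s^2)$. For any $y$, completing the square gives
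\[
\frac1B\sum_{z\in\mathbb Z/B}\varphi_{\sqrt3}(z-y)\varphi_1(x-z)
=\varphi_2(x-y)\cdot\frac1B\sum_{z\in\mathbb Z/B}\varphi_{\sqrt3/2}\Big(z-\frac{3x+y}4\Big).
\]
By Poisson summation, the last factor differs from $1$ by at most $2\sum_{j\ge1}e^{-3\pi^2B^2j^2/2}\le e^{-B^2}$. The terms on the left with $|z-y|>3B$ have total mass at most $2e^{-(3B-1/B)^2/6}\le2e^{-B^2}$. Drop these terms, renormalize and rescale. We obtain a \emph{refinement rule}: $\N(y,4s^2)$ is within total variation distance $3e^{-B^2}$ of a mixture of Gaussians $\N(z,s^2)$ with $z\in(s/B)\mathbb Z$ and $|z-y|\le3Bs$.

Start from $\N(0,1)$. For $a=0,\dots,A-1$ in turn, refine every component that has standard deviation $2^{-a}$ and center within $M2^{-a}$ of $\theta$, and merge identical components. Each round adds at most $3e^{-B^2}$ to the error. The components of standard deviation $s$ created in a round have centers within $(2M+3B)s\le5Ms$ of $\theta$, so there are at most $11MB$ of them. This proves the bounds on the error and on the number of components.

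Call a component inner if it has standard deviation $\sigma$ and center within $M\sigma$ of $\theta$. There are at most $2MB+1\le3MB$ of these. Any other component has standard deviation $s\ge\sigma$ and center at distance more than $Ms$ from $\theta$. Its center is then at distance at least $Ms/2$ from $W_\theta$, which proves (i).

An inner component has at least half its mass within $\sigma$ of its center. Since $\varphi_1\le0.4$, its weight is at most $2(0.8\sigma+\zeta)\le4\sigma$. In the same way, the total inner weight is at most $2(0.8(M+1)\sigma+\zeta)\le4\omega$.
\end{proof}

\subsection{The lower bounds for contamination and for R\'enyi divergences}\label{sec:contam}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(b)]
Put $\Lambda=\log(k/\eta)$, $B=3\sqrt\Lambda$ and $M=k/(180\Lambda^{3/2})$. The hypothesis on $k$ says that $M\ge10\sqrt\Lambda$. Choose $\sigma=2^{-A}$ so that $\omega=M\sigma$ lies in $(\eta/10,\eta/5]$. Then $\sigma\ge e^{-\Lambda}$, so $A\le5\Lambda$ and $\zeta\le\sigma$. Also \eqref{eq:M} holds, and $12AMB\le k$.

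Let $F_\theta\in\G$ be obtained from $\psi_\theta$ by deleting the inner components and renormalizing. Then $\TV(F_\theta,\gamma)\le5\omega\le\eta$, and $F_\theta$ has the hole $W_\theta$ at $\theta$.

Take $p=\gamma$, so that the law of $\hf$ does not depend on $\theta$. By Lemma~\ref{lem:blind} and averaging, there is a $\theta$ for which, with probability at least $0.9$,
\[
\KL{\hf}{F_\theta}\ge\min\{1/80000,\ \omega M^2/320\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
Let $\eta=1/(400n)$ and $\Lambda=\log(400kn)$. Suppose that $k\ge C_\alpha\Lambda^2$, for a large constant $C_\alpha\ge1800$. Use the mixtures $F_\theta$ from the preceding proof. The law of $n$ samples from $F_\theta$ is within $1/400$ of $\gamma^{\otimes n}$ in total variation. So for some target $F_\theta$, one of the two alternatives in Lemma~\ref{lem:blind} holds for $g=\hf$ with probability at least $0.89$.

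The first alternative gives $D_\alpha(\hf\,\|\,F_\theta)\ge\KL{\hf}{F_\theta}>10^{-5}$. Under the second, H\"older's inequality on $W_\theta$ gives
\[
D_\alpha(\hf\,\|\,F_\theta)\ge\frac{M^2}8-\log2-\frac{\alpha}{\alpha-1}\log\frac{20}\omega\ge1,
\]
provided $C_\alpha$ is large. A successful estimator must therefore have $\Lambda>\sqrt{k/C_\alpha}$.
\end{proof}

\subsection{The lower bound in the realizable setting}

Without contamination, an empty slab of mass much larger than $(\log n)/n$ is visible in the sample. To hide a wider slab, we replace each inner component by a random mixture of nearly singular Gaussians, following~\cite{DKS}.

Let $\nu$ be the $N$-point Gauss--Hermite quadrature rule. This is a symmetric probability distribution on $N$ real points whose first $2N-1$ moments are those of $\N(0,1)$. For a unit vector $u\in\R^d$ and $s\in(0,1)$, define the $N$-component mixture
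\[
R_u=\E_{t\sim\nu}\,\N\big(\sqrt{1-s^2}\,tu,\ I-(1-s^2)uu\tp\big).
\]

\begin{lemma}\label{lem:pancake}
Let $d\ge200$, $m\le d/16$ and $\kappa\ge2$, and let $u$ be uniform on the unit sphere. For every $s\in(0,1)$,
\[
4\TV\big(\E_uR_u^{\otimes m},\gamma^{\otimes m}\big)^2\le d^2\max\{e^{-N/\kappa},\kappa^{-d/4}\}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf h_j$ be the Hermite polynomials, orthonormal under $\N(0,1)$, and put $\lambda_j=\E_\nu\mathsf h_j$. Then $\lambda_0=1$, and $\lambda_j=0$ if $j$ is odd or $0<j<2N$.

Cram\'er's inequality states that $|\mathsf h_j(t)|\le1.09e^{t^2/4}$ \cite[22.14.17]{AS}. The quadrature rule does not overestimate any even moment, since its error is a positive multiple of a value of the $2N$th derivative of the integrand \cite[25.4.46]{AS}. Hence $\E_\nu e^{t^2/4}\le\sqrt2$, and $\lambda_j^2\le3$ for all $j$.

In $L^2(\gamma)$ we have the expansion $R_u(x)/\gamma(x)=\sum_j\lambda_j(1-s^2)^{j/2}\mathsf h_j(\langle u,x\rangle)$. For unit vectors $u,u'$ with inner product $\rho\in(-1,1)$, this gives
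\[
Q:=\int\frac{R_uR_{u'}}\gamma=\sum_j\lambda_j^2(1-s^2)^j\rho^j,\qquad0\le Q-1\le\frac{3\rho^{2N}}{1-\rho^2}.
\]
In particular $Q\le(1-\rho^2)^{-3}$, so
\[
Q^m-1\le m(Q-1)Q^{m-1}\le3m\rho^{2N}(1-\rho^2)^{-3m}.
\]

For independent uniform $u,u'$, the density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. Also $(d-3)/2-3m\ge d/4$. The $\chi^2$ divergence of $\E_uR_u^{\otimes m}$ from $\gamma^{\otimes m}$ is therefore
\[
\E Q^m-1\le6m\sqrt d\max_{0\le x\le1}x^N(1-x)^{d/4}\le d^2\max\{e^{-N/\kappa},\kappa^{-d/4}\}.
\]
The last step treats $x\le1-1/\kappa$ and $x>1-1/\kappa$ separately. Finally, $4\TV^2\le\chi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Learning $\G$ within total variation distance $t$, with probability $2/3$, needs $\widetilde\Omega(kd^2/t^2)$ samples~\cite[Theorem~1.6]{ABHLMP}. Pinsker's inequality turns this into the bound $\widetilde\Omega(kd^2/\eps)$. That proves the theorem for $d<200$, so assume $d\ge200$ and $\eps\le10^{-5}$.

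\paragraph{Parameters.} Put
\[
\Lambda=\log\frac{kd}\eps,\quad\kappa=2k^{16/d},\quad N=\lceil4\kappa\Lambda\rceil,\quad B=3\sqrt\Lambda,\quad M=\frac{k}{150\kappa\Lambda^{3/2}} .
\]
If $M<10\sqrt\Lambda$, then $k^{3-64/d}\le C\Lambda^6$, and the bound $\widetilde\Omega(kd^2/\eps)$ again suffices. So assume $M\ge10\sqrt\Lambda$.

Choose $\sigma=2^{-A}$ with $400\eps\le M^3\sigma<800\eps$, and put $\omega=M\sigma$. Since $\sigma/d\ge e^{-3\Lambda}$, we have $A\le5\Lambda$ and $\zeta\le\sigma/d$. Also $5\omega\le1/400$, and \eqref{eq:M} holds. We show that no estimator succeeds when
\begin{equation}\label{eq:n}
n\le\frac d{200\kappa\sigma}.
\end{equation}
The right side is at least $c\,k^{3-64/d}d/(\eps\Lambda^{9/2})$, so this will prove the theorem.

\paragraph{The random target.} Choose $\theta\in\Theta$ uniformly. Each inner component of $\psi_\theta$ is the image of $\gamma$ under an invertible affine map. Replace it by the image of $R_u$ under the same map, using an independent uniform $u$ for each inner component. The resulting mixture $F$ has at most $12AMB+3MBN\le k$ components. It satisfies $\TV(F,\gamma)\le\zeta+4\omega\le1/400$.

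The affine maps can be taken to be $1$-Lipschitz. Each new component then has all but $2e^{-1/(2s)}$ of its mass within distance $\sqrt s$ of a hyperplane. These neighborhoods have total $\gamma$-measure at most $k\sqrt s$. Let $W$ be $W_\theta$ with the neighborhoods removed. Fix $s$ so small that $k\sqrt s\le\omega/20$ and $2e^{-1/(2s)}\le e^{-M^2/8}$. Then $F$ has the hole $W$ at $\theta$, for every choice of the directions $u$.

\paragraph{The sample does not reveal the hole.} Fix $\theta$. Generate a sample from $F$ or from $\psi_\theta$ by first assigning each point to a component of $\psi_\theta$. An inner component receives a binomial number of points, with mean at most $4n\sigma\le d/(50\kappa)$. By the Chernoff bound, this number exceeds $d/16$ with probability at most
\[
\Big(\frac{16e}{50\kappa}\Big)^{d/16}\le\kappa^{-d/16}=\frac{2^{-d/16}}k.
\]

Condition on an assignment in which no inner count exceeds $d/16$. In both models, with the directions averaged out, the groups of points belonging to different components are independent. The outer groups have the same laws in the two models. By Lemma~\ref{lem:pancake}, the two laws of an inner group differ in total variation by at most
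\[
\frac1{2k^2}\max\{d^{-1},d\,2^{-d/8}\}\le\frac1{400k}.
\]
There are at most $k$ inner components. Also $\TV(\psi_\theta^{\otimes n},\gamma^{\otimes n})\le n\zeta\le1/400$. Altogether, for every $\theta$, the law of the sample given $\theta$ is within $0.01$ of $\gamma^{\otimes n}$ in total variation.

\paragraph{Conclusion.} The joint law of $(\theta,\hf)$ is thus within $0.01$ of one in which $\theta$ is uniform and independent of $\hf$. The conclusion of Lemma~\ref{lem:blind} for $g=\hf$ depends only on this pair, since it covers every density with a hole at $\theta$. It therefore holds with probability at least $0.89$. On this event,
\[
\KL{\hf}{F}\ge\min\{1/80000,\ M^3\sigma/320\}>\eps .
\]
By averaging, the estimator fails with probability at least $0.89$ on some fixed $F\in\G$ whenever \eqref{eq:n} holds.
\end{proof}

\section{Discussion and open problems}\label{sec:open}

For $d\ge\log k$, learning in reverse divergence $\eps$ costs a factor $\widetilde\Theta(1+k^2/d)$ more than learning in total variation distance $\sqrt\eps$. Several questions remain.

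\paragraph{Low dimensions.}
We have not determined the exponent of $k$ for constant $d$. On the line, the construction of Section~\ref{sec:contam} with $\eta=1/(400n)$ gives the lower bound $\widetilde\Omega(k^2/\eps)$, while our upper bound is $\widetilde O(k^3/\eps)$. Nearly singular components reveal themselves through nearly coincident sample points there. An estimator that tests for such coincidences might do better than ours.

\paragraph{Logarithmic factors.}
The upper and lower bounds differ by powers of logarithms. The exact order, including its dependence on $\delta$, is open.

\paragraph{Other component classes.}
Apart from Lemma~\ref{lem:fit} and the net for the fine tests, Section~\ref{sec:compress} does not use Gaussianity. The depth bound of Lemma~\ref{lem:depth} does, and the example of~\cite{CL} shows that log-concavity alone is not enough. Which other families have mixtures that can be learned in reverse divergence from polynomially many samples?

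\end{document}
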